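# On the smoothness of the perturbations that preserve the convexity of small balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A suitably regular convex multifunction $G$ is known to carry small balls to convex sets even after a $C^{1,1}$ mapping $f$ with small derivative is added to it. This paper asks how smooth $f$ has to be, and shows that the answer depends on $G$. First, the homeomorphisms that carry all small balls of a Hilbert space of dimension at least two to convex sets are characterized. They are automatically $C^1$ diffeomorphisms, and their derivative has modulus of continuity $t\log(1/t)$. This modulus is optimal, and the derivative may be Lipschitz on no open set. Hence $C^{1,1}$ smoothness is not necessary when $G$ is a linear isomorphism. It becomes necessary if convexity is required for two suitable isomorphisms, or for a single multifunction from an explicit class, which is nonempty in every $\mathbb R^n$, $n\ge2$. A consequence for scalarization in set-valued optimization is derived.

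**Keywords:** convex multifunction, Polyak convexity principle, automatic differentiability, harmonic quadruple, positive reach, set-valued optimization.

**Mathematics Subject Classification (2020):** 49J53, 52A05, 46T20, 90C48.

## 1 Introduction

A nonlinear problem can often be treated by separation and duality once the image of its feasible set is known to be convex. The basic local result of this kind is the convexity principle of Polyak [14]: a $C^{1,1}$ mapping between Hilbert spaces with surjective derivative carries small balls to convex sets. Uderzo [17] obtained a set-valued version for sums $f+G$. There $G$ is a closed convex multifunction, metrically regular uniformly over its value at the reference point, and $f$ is a $C^{1,1}$ mapping whose derivative is small in comparison with the reciprocal of the regularity modulus.

The hypotheses on the spaces and on the sets have been relaxed in several directions [1, 10, 11, 18]; see also [12] for further sufficient conditions covering multifunctions. Less is known about the smoothness hypothesis. Zampieri and Gorni [19] showed that $C^1$ smoothness is not enough. In [1] the hypothesis takes the form of a quadratic bound on second differences. Reißig [15] gave a necessary and sufficient condition for the convexity of the image of a ball, but within the class of $C^{1,1}$ diffeomorphisms.

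The question studied here does not seem to have been raised before. *Suppose that $f$ is only known to have a small Lipschitz constant, and that $f+G$ carries all small balls near a point to convex sets. Must $f$ be of class $C^{1,1}$? Must it be differentiable at all?*

If $G$ is a linear isomorphism, then $f$ must be differentiable, and it misses the class $C^{1,1}$ by at most a logarithm. This follows from Theorem 3.1, which gives a necessary and sufficient condition for an arbitrary homeomorphism, with no Lipschitz or differentiability assumption. The logarithm does occur, so the convexity principle holds for mappings that are nowhere $C^{1,1}$. Such mappings are fragile: the addition of any small operator of rank one destroys the property. If instead the values of $G$ change their shape in a nondegenerate way, then $C^{1,1}$ is exactly the right class (Theorem 3.2). In this sense the smoothness hypothesis is sharp in the set-valued principle, although it is not sharp in the single-valued one.

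The proof of Theorem 3.1 uses an approximate version of the complete quadrilateral, the classical tool behind the fundamental theorem of projective geometry. This is followed by a dyadic iteration in the manner of Hyers [9]. The link between cross-ratio distortion and Zygmund smoothness in one variable is due to Sullivan [16]. Two results of a related nature concern other hypotheses. Mappings between Riemannian manifolds that send balls onto balls of the same radius are $C^{1,1}$ [2], whereas homeomorphisms that preserve the class of $C^1$ curves need not be diffeomorphisms [3].

Section 2 collects the tools, including the lemma on quadrilaterals. Section 3 contains the two main theorems and examples showing the role of their hypotheses. Section 4 applies them to the scalarization of localized optimization problems.

## 2 Tools from geometry and nonlinear analysis

Throughout, $X$ is a real Hilbert space with $\dim X\ge2$ and $Y$ is a real Banach space. Balls are closed, and $B(x,r)$ has centre $x$ and radius $r$. The Lipschitz modulus of $f$ at $x_0$ is
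$$\operatorname{lip}f(x_0)=\limsup_{x,x'\to x_0,\ x\ne x'}\frac{\|f(x)-f(x')\|}{\|x-x'\|}.$$
For small $t>0$, set $\omega(t)=t\log(1/t)$. Constants implicit in $O(\cdot)$ are uniform in all the points and directions under consideration.

### 2.1 Ball-convex mappings

**Definition 2.1.** A single-valued or set-valued mapping $F$ is *ball-convex near $x_0$* if $x_0$ has a neighbourhood $U$ such that $F(B)$ is convex for every ball $B\subseteq U$.

The centres must be allowed to vary if any smoothness is to follow. Indeed, $x\mapsto\theta(\|x\|)x/\|x\|$ preserves the family of balls centred at $0$ for every homeomorphism $\theta$ of $[0,\infty)$.

**Lemma 2.1.** *Let $x_1,x_2\in X$ and $d=\|x_1-x_2\|>0$.*

*(a) If $d\le2r$ and $z$ lies in every ball of radius at most $r$ containing $x_1$ and $x_2$, then $\|z-x_i\|\le d$ and $\operatorname{dist}(z,[x_1,x_2])\le d^2/(4r)$.*

*(b) If $x_1,x_2\in B(c,\epsilon)$ and $t\in[1/4,3/4]$, then $B\big((1-t)x_1+tx_2,\ d^2/(16\epsilon)\big)\subseteq B(c,\epsilon)$.*

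*Proof.* (a) The point $z$ lies in the ball with diameter $[x_1,x_2]$. Hence $\|z-x_i\|\le d$, and $z=z'+w$ with $z'\in[x_1,x_2]$ and $w\perp x_2-x_1$. If $w\ne0$, set $\gamma=\sqrt{r^2-d^2/4}$. The ball of radius $r$ centred at $(x_1+x_2)/2-\gamma w/\|w\|$ contains $x_1$ and $x_2$, and hence $z$. Therefore $\|w\|\le r-\gamma\le d^2/(4r)$.

(b) One has $\|(1-t)x_1+tx_2-c\|^2\le\epsilon^2-t(1-t)d^2$. So this norm is at most $\epsilon-3d^2/(32\epsilon)$. $\square$

**Lemma 2.2.** *Let $U\subseteq\mathbb R^n$ be open. Let $F:U\rightrightarrows\mathbb R^n$ have nonempty compact values and graph closed in $U\times\mathbb R^n$, and let $p\ne0$. Suppose that:*

*(i) $F(B)$ is convex for every ball $B\subseteq U$;*

*(ii) $u(x)=\max_{y\in F(x)}\langle p,y\rangle$ has no local maximizer in $U$;*

*(iii) this maximum is attained at a single point $e(x)$, and $e$ is injective.*

*Then $u$ has at most one maximizer over each ball $B\subseteq U$.*

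*Proof.* Let $x_1\ne x_2$ be maximizers over $B=B(c,\rho)$, and set $y=(e(x_1)+e(x_2))/2$. By (i), $y\in F(z)$ for some $z\in B$. Any such $z$ is a maximizer and satisfies $e(z)=y$. Hence $F^{-1}(y)\cap B=\{z\}$. By (ii) and (iii), $x_1,x_2,z$ are distinct points of the boundary sphere. So there is an affine function $\ell$ that is negative at $x_1,x_2$ and positive at $z$.

For small $\delta>0$, the set
$$\{x:\ \|x-c\|^2-\rho^2+\delta\ell(x)\le0\}$$
is a ball in $U$ containing $x_1$ and $x_2$. By (i), it contains some $z_\delta\in F^{-1}(y)$. Every cluster point of $z_\delta$ as $\delta\to0$ lies in $F^{-1}(y)\cap B$, so $z_\delta\to z$. Eventually $\ell(z_\delta)>0$, and then $z_\delta\in\operatorname{int}B$. This contradicts $F^{-1}(y)\cap B=\{z\}$. $\square$

### 2.2 Second differences and harmonic quadruples

The next lemma is of a standard type. Its proof is included for completeness.

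**Lemma 2.3.** *Let $g$ be a Lipschitz mapping from a neighbourhood of $y_0\in Y$ to $X$. Suppose that*
$$g(y+2k)-2g(y+k)+g(y)=O\big(\|k\|\,\omega(\|k\|)\big)$$
*for $y$ near $y_0$ and small $k$. Then $g$ is $C^1$ near $y_0$, and $Dg(y)-Dg(y')=O(\omega(\|y-y'\|))$ there.*

*Proof.* Consecutive terms of the sequence $2^j\big(g(y+2^{-j}k)-g(y)\big)$ differ by $O(\|k\|\omega(2^{-j}\|k\|))$. So the sequence has a limit $L_y(k)$, and for small $k$
$$g(y+k)-g(y)-L_y(k)=O\big(\|k\|\omega(\|k\|)\big).$$
The mapping $L_y$ is Lipschitz and vanishes at $0$. By the hypothesis, $L_y(k)+L_y(k')=2L_y((k+k')/2)$. Thus $L_y$ is linear, and it is the Fréchet derivative $Dg(y)$.

Now let $\|k\|=\|y-y'\|$. Both $g(y+k)+g(y')$ and $g(y)+g(y'+k)$ differ from $2g((y+y'+k)/2)$ by $O(\|k\|\omega(\|k\|))$. Hence the same bound holds for $L_y(k)-L_{y'}(k)$. $\square$

If $u_1,u_2,u_3$ are in arithmetic progression, then $a$ and the three points $a+v/u_i$ form a harmonic quadruple. The key lemma says that a mapping which almost preserves segments almost preserves such quadruples.

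**Lemma 2.4.** *There is an absolute constant $C_0$ with the following property. Let $V\subseteq Y$ be convex, let $K>0$, and let $g:V\to X$ be continuous and injective. Suppose that*
$$\|g(y)-g(y')\|\le\|g(y'')-g(y')\|,\qquad \operatorname{dist}\big(g(y),[g(y'),g(y'')]\big)\le K\|g(y'')-g(y')\|^2\tag{1}$$
*whenever $y',y''\in V$ and $y\in[y',y'']$.*

*Let $a\in V$, $v\ne0$ and $0<u_1<u_2<u_3$, with $u_1+u_3=2u_2$ and $y_i=a+v/u_i\in V$. Set $\psi_i=\|g(y_i)-g(a)\|^{-1}$, and suppose that $B(g(a),1/\psi_1)\subseteq g(V)$. Then*
$$|\psi_1-2\psi_2+\psi_3|\le2C_0K(\psi_3/\psi_1)^2.\tag{2}$$
*If moreover $\psi_1\ge10C_0K$ and $\psi_2\le3\psi_1$, then*
$$|\psi_1-2\psi_2+\psi_3|\le50C_0K.\tag{3}$$

*Proof.* Set $\beta=\psi_1/\psi_2$, $\mu=\psi_1/\psi_3$, $\beta'=\beta/(2-\beta)$ and $\eta=K/\psi_1$. By (1), $0<\mu\le\beta\le1$. It suffices to prove that
$$|\mu-\beta'|\le C_0\eta.\tag{4}$$
Indeed, $\psi_1-2\psi_2+\psi_3=\psi_1(\beta'-\mu)/(\mu\beta')$, and $\beta'\ge\mu/2$ gives (2). Under the additional assumptions one has $\beta'\ge1/5$, hence $\mu\ge1/10$, and (3) follows.

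In proving (4), one may assume that $\eta$ is below a small absolute constant. Replace $g$ by $\psi_1(g-g(a))$. Then $g(a)=0$, the vector $e_1=g(y_1)$ has norm one, and (1) holds with $\eta$ in place of $K$.

Choose a unit vector $e_2\perp e_1$ and $c\in V$ with $g(c)=e_2$. By (1), the points $a,y_1,c$ are not collinear. Applying (1) first on $[y_1,c]$ and then on segments issuing from $a$ shows that $\|g\|\le2$ on the triangle with these vertices. On this triangle, the last term in (1) is therefore $O(\eta)$.

By continuity, there is $q$ in the open segment $(a,c)$ with $\langle g(q),e_2\rangle=1/2$. Define $p$ and $o$ by
$$\{p\}=[y_1,q]\cap[y_2,c],\qquad\{o\}=[a,p]\cap[y_2,q].$$
Then $o\in[y_3,c]$. To check this, use the coordinates $(s,t)\mapsto a+sv+t(c-a)$ and write $q=(0,1/\gamma)$. The lines $y_1q$, $y_2c$ and $y_2q$ are the zero sets of
$$\ell_1=u_1s+\gamma t-1,\qquad\ell_2=u_2s+t-1,\qquad\ell_3=u_2s+\gamma t-1.$$
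The line $ap$ is the zero set of $\ell_2-\ell_1$. So $\ell_3+\ell_2-\ell_1=u_3s+t-1$ vanishes at $o$, and this is the equation of the line $y_3c$.

Write $\approx$ for equality up to $O(\eta)$. By (1), $g(y_2)\approx\beta e_1$, $g(y_3)\approx\mu e_1$ and $g(q)\approx e_2/2$. Set $p_i=\langle g(p),e_i\rangle$ and $o_i=\langle g(o),e_i\rangle$. The two segments through $p$ give
$$p_1+2p_2\approx1,\qquad p_1+\beta p_2\approx\beta,$$
and hence $(1-\beta)p_1-\beta p_2\approx0$. The three segments through $o$ now give
$$(1-\beta)o_1-\beta o_2\approx0,\qquad o_1+2\beta o_2\approx\beta,\qquad o_1\approx\mu(1-o_2).$$
The sum of the first two relations is $(2-\beta)o_1\approx\beta(1-o_2)$. Together with the third, this yields $(\mu-\beta')(1-o_2)\approx0$. Finally, $o_2\le1/2+O(\eta)$ because $o\in[y_2,q]$. This proves (4). $\square$

### 2.3 Metric regularity and nearest points

A multifunction $G$ is *metrically regular at $x_0$ for $y_0\in G(x_0)$*, with constant $\kappa$, if
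$$\operatorname{dist}(x,G^{-1}(y))\le\kappa\operatorname{dist}(y,G(x))$$
for $(x,y)$ near $(x_0,y_0)$. Following [17], it is *metrically regular at $x_0$ for $G(x_0)$* if the inequality holds whenever $\|x-x_0\|$ and $\operatorname{dist}(y,G(x_0))$ are small enough. Three known facts will be used.

**Proposition 2.1.** *Let $G:X\rightrightarrows Y$ and $y_0\in G(x_0)$.*

*(a) (Robinson–Ursescu, see [5].) If $G$ has closed convex graph and $y_0\in\operatorname{int}G(X)$, then $G$ is metrically regular at $x_0$ for $y_0$.*

*(b) ([4, Theorem 3.3].) Let $G$ have closed graph and be metrically regular at $x_0$ for $y_0$ with constant $\kappa$. If $\kappa\operatorname{lip}f(x_0)<1$, then $f+G$ is metrically regular at $x_0$ for $f(x_0)+y_0$.*

*(c) ([17, Proposition 2.1].) If $G(x_0)$ is compact and $G$ is metrically regular at $x_0$ for each of its points, then $G$ is metrically regular at $x_0$ for $G(x_0)$.*

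The last tool is due to Federer [6, Theorem 4.8(7)].

**Lemma 2.5.** *Let $A\subseteq\mathbb R^n$ be closed, and let $a$ be the unique point of $A$ nearest to $x$. If every point of $\operatorname{int}B(a,r)$ has a unique nearest point in $A$, then*
$$\langle x-a,b-a\rangle\le\frac{\|x-a\|\,\|b-a\|^2}{2r}\qquad\text{for all }b\in A.$$

## 3 The main results

### 3.1 Homeomorphisms and perturbed isomorphisms

If $G$ is a linear isomorphism and $\operatorname{lip}f(x_0)<\|G^{-1}\|^{-1}$, then $f+G$ maps a neighbourhood of $x_0$ homeomorphically onto an open set. This case is therefore covered by the following theorem.

**Theorem 3.1.** *Let $F$ be a homeomorphism from an open set $\Omega\subseteq X$ onto an open subset of $Y$, and let $x_0\in\Omega$. The following are equivalent:*

*(i) $F$ is ball-convex near $x_0$;*

*(ii) $F$ is $C^1$ near $x_0$, $DF(x_0)$ is an isomorphism, and there is $C$ such that, for all $x,x'$ near $x_0$,*
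$$\operatorname{dist}\big(F(x')-F(x),\ \mathbb R\,DF(x)(x'-x)\big)\le C\|x'-x\|^2.\tag{5}$$

*When these conditions hold, one has near $x_0$*
$$DF(x)-DF(x')=O\big(\omega(\|x-x'\|)\big).\tag{6}$$

*Proof.* Assume (i). Normalize so that $x_0=0$ and $F(0)=0$, and set $g=F^{-1}$.

*Step 1: $g$ almost preserves segments.* Choose $r>0$ such that $B(0,3r)\subseteq\Omega$ and all balls in $B(0,3r)$ have convex images. Choose $V=B(0,\tau)\subseteq F(B(0,r))$ with $\tau>0$.

Let $y',y''\in V$. A ball of radius at most $r$ containing $g(y')$ and $g(y'')$ lies in $B(0,3r)$, so it contains $g([y',y''])$. By Lemma 2.1(a), condition (1) holds with $K=1/(4r)$.

*Step 2: $g$ is bi-Lipschitz near $0$.* Set $E=50C_0K$. By the continuity of $F$ and $g$ at $0$, one can choose successively $T\ge6E$, $R>2/\tau$ and $\rho>0$ such that
$$F\big(B(0,\tfrac3T)\big)\subseteq\operatorname{int}V,\qquad g\big(B(0,\tfrac2R)\big)\subseteq B(0,\tfrac1{8T}),\qquad F\big(B(0,2\rho)\big)\subseteq\operatorname{int}B(0,\tfrac1{4R}).$$
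Let $W=F(B(0,\rho))$, which is a neighbourhood of $0$. Fix $a\in W$ and a unit vector $v\in Y$. Define $u_*>0$ by $\|a+v/u_*\|=\tau$, and set
$$\psi(u)=\|g(a+v/u)-g(a)\|^{-1},\qquad u\ge u_*.$$
This function is continuous, and it is nondecreasing by (1).

Note that $\|a\|<1/(4R)$, $\|g(a)\|\le\min\{\rho,1/(8T)\}$ and $u_*<R$. The three inclusions above give, respectively,
$$\psi(u_*)<T,\qquad\psi(R)\ge4T,\qquad\psi(2R)\le1/\rho.\tag{7}$$
So there are $u_0$ and $\delta$ with $u_*<u_0<u_0+\delta<R$, $\psi(u_0)=T$ and $\psi(u_0+\delta)=2T$. Since $B(g(a),1/T)\subseteq B(0,3/T)\subseteq g(V)$, Lemma 2.4 applies to every progression with $u_1\ge u_0$.

Set $\chi(s)=\psi(u_0+(s-1)\delta)$ for $s\ge1$. Suppose that $\chi(2s)\le3\chi(s)$. Then (3) gives
$$|\chi(s)-2\chi(2s)+\chi(3s)|\le E.$$
As $\chi(s)\ge E$, it follows that $\chi(3s)\le2\chi(2s)$. So (3) also gives $|\chi(2s)-2\chi(3s)+\chi(4s)|\le E$. Consequently,
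$$\chi(2s)\le3\chi(s)\quad\Longrightarrow\quad|\chi(4s)-3\chi(2s)+2\chi(s)|\le3E.\tag{8}$$

Let $\xi_j=\chi(2^{j+1})-2\chi(2^j)$, so that $\xi_0=0$. Assume inductively that $|\xi_i|\le3Ei$ for $i\le j$. Then
$$|2^{-j}\chi(2^j)-T|\le\sum_{i<j}2^{-i-1}|\xi_i|\le3E\le T/2.\tag{9}$$
Hence $|\xi_j|\le jT/2\le\chi(2^j)$. So (8) applies with $s=2^j$ and gives $|\xi_{j+1}-\xi_j|\le3E$. This completes the induction, and (9) holds for all $j$. By monotonicity,
$$sT/4\le\chi(s)\le3sT,\qquad s\ge1.$$

The point $u=2R$ corresponds to a value $s\ge R/\delta$, so (7) yields $\delta\ge\rho TR/4$. For $u\ge2R$, the value $s=1+(u-u_0)/\delta$ lies between $u/(2R)$ and $2u/\delta$. Therefore
$$\frac{T}{8R}\,u\le\psi(u)\le\frac{24}{\rho R}\,u,\qquad u\ge2R.\tag{10}$$
These constants do not depend on $a$ or $v$, and $\operatorname{diam}W\le1/(2R)$. Thus $g$ is bi-Lipschitz on $W$.

*Step 3: differentiability.* Let $\xi(u)=\psi(2u)-2\psi(u)$. By (10), the right-hand side of (2) is $O(1)$ for the progressions $(u,2u,3u)$ and $(2u,3u,4u)$ with $u\ge2R$. Hence $\xi(2u)-\xi(u)=O(1)$. Also $\xi=O(1)$ on $[2R,4R]$, so $\xi(u)=O(\log u)$ for large $u$.

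For small $t>0$, write $g(a+tv)-g(a)=\varphi(t)\nu(t)$, where $\varphi(t)=1/\psi(1/t)$ and $\|\nu(t)\|=1$. By (10), $\varphi(t)$ is comparable to $t$. Hence
$$\varphi(2t)-2\varphi(t)=\varphi(t)\varphi(2t)\,\xi\big(1/(2t)\big)=O(t\,\omega(t)).$$
By (1), $\varphi(t)\nu(t)$ lies within $O(t^2)$ of a nonnegative multiple of $\nu(2t)$. So
$$\nu(2t)-\nu(t)=O(t).\tag{11}$$
It follows that
$$g(a+2tv)-2g(a+tv)+g(a)=\varphi(2t)\nu(2t)-2\varphi(t)\nu(t)=O(t\,\omega(t)).$$
By Lemma 2.3, $g$ is $C^1$ near $0$ and $Dg$ has modulus of continuity $O(\omega)$.

The operator $Dg(0)$ is bounded below by Step 2. Since $F$ is Lipschitz near $0$, for each $h\in X$ one has $th=Dg(0)F(th)+o(t)$. So $Dg(0)$ also has dense range, and it is an isomorphism. By the inverse function theorem, $F$ is $C^1$ near $0$ and $DF(x)=Dg(F(x))^{-1}$. This gives (6).

*Step 4: inequality (5).* Summing (11) over dyadic scales gives
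$$\nu(t)=\frac{Dg(a)v}{\|Dg(a)v\|}+O(t).\tag{12}$$
For $x\ne x'$ near $0$, take $a=F(x)$ and $tv=F(x')-F(x)$. Then $\nu(t)$ is a multiple of $x'-x$. Multiplying (12) by $t\|Dg(a)v\|$ and applying $DF(x)$, one obtains
$$F(x')-F(x)=t\|Dg(a)v\|\,DF(x)\nu(t)+O(t^2).$$
Since $t=O(\|x'-x\|)$, this proves (ii).

*Step 5: (ii) implies (i).* Under (ii), $F$ is a bi-Lipschitz $C^1$ diffeomorphism near $x_0$. For $x_1\ne x_2$ near $x_0$, set
$$d=\|x_1-x_2\|,\qquad x=F^{-1}\Big(\frac{F(x_1)+F(x_2)}2\Big).$$
Both norms $\|x_i-x\|$ are comparable to $d$. By (5), there are reals $s_i$ with
$$F(x_i)-F(x)=s_iDF(x)(x_i-x)+O(d^2),\qquad i=1,2.$$
Since $F$ is $C^1$, one has $s_i\to1$ as $x_1,x_2\to x_0$. The two left-hand sides add up to zero. Hence, for some constant $C'>0$,
$$\Big\|x-\frac{s_1x_1+s_2x_2}{s_1+s_2}\Big\|\le C'd^2.$$
By Lemma 2.1(b), $x$ lies in every ball of radius at most $1/(16C')$ containing $x_1$ and $x_2$. So $F(B)$ is midpoint convex for all balls $B$ in a small neighbourhood of $x_0$. It is closed, being a bi-Lipschitz image of a complete set, and is therefore convex. $\square$

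**Remark 3.1.** $(r_1)$ If $X=Y=\mathbb R^n$, then by invariance of domain the only standing assumption is that $F$ is continuous and injective. The theorem fails in dimension one, where every continuous function is ball-convex.

$(r_2)$ The left-hand side of (5) vanishes for projective transformations. For $F\in C^2$ it is governed by $DF(x)^{-1}D^2F(x)(h,h)$ taken modulo $h$, which is the multidimensional Schwarzian derivative (see [13]). Condition (5) is thus a weak form of the boundedness of that derivative.

The next example shows that (6) is optimal. It is modelled on the classical logarithmic examples of functions with bounded Laplacian and unbounded Hessian (see [7, Chapter 4]).

**Example 3.1.** $(e_1)$ Fix a unit vector $e\in X$. On $\Omega=\operatorname{int}B(0,4)$, set
$$w(x)=\langle e,x\rangle\log\|x\|,\qquad w(0)=0,\qquad F_\epsilon(x)=(1+\epsilon w(x))\,x,$$
with $\epsilon>0$ small. Let $\Lambda(x)=1+|\log\|x\||$, so that $\|Dw(x)\|\le\Lambda(x)$ for $x\ne0$. Then $F_\epsilon$ is $C^1$, $DF_\epsilon(0)=I$, and $DF_\epsilon=I+O(\epsilon)$ on $\Omega$. In particular, $F_\epsilon$ is a diffeomorphism onto an open set.

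For $x\ne0$, the Taylor remainder of $w$ is
$$\varrho=w(x+h)-w(x)-Dw(x)h=\langle e,x+h\rangle\log\frac{\|x+h\|}{\|x\|}-\frac{\langle e,x\rangle\langle x,h\rangle}{\|x\|^2}.$$
It satisfies $\varrho=O\big(\|h\|\log(1+\|h\|/\|x\|)\big)$. Indeed, by homogeneity one may take $\|x\|=1$. The bound then follows from Taylor's formula if $\|h\|\le1/2$, and from the displayed expression otherwise.

So, for $x,x+h\in\Omega$,
$$\|x\|\varrho=O(\|h\|^2),\qquad w(x+h)-w(x)=O(\Lambda(x)\|h\|).$$
Set $s=(1+\epsilon w(x+h))/(1+\epsilon w(x))$. Then $s-1$ is both $O(\epsilon)$ and $O(\epsilon\Lambda(x)\|h\|)$. Since $\|x\|\Lambda(x)^2$ is bounded on $\Omega$,
$$F_\epsilon(x+h)-F_\epsilon(x)-sDF_\epsilon(x)h=\epsilon\big(\varrho-(s-1)Dw(x)h\big)x=O(\epsilon\|h\|^2).\tag{13}$$
For $x=0$ the left-hand side vanishes. By Theorem 3.1, $F_\epsilon$ is ball-convex near every point of $\Omega$. On the other hand,
$$DF_\epsilon(te)e-DF_\epsilon(0)e=\epsilon(2t\log t+t)\,e,\qquad t>0.$$
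So the modulus in (6) cannot be improved, and $F_\epsilon$ is not $C^{1,1}$ near $0$.

$(e_2)$ If $X$ is separable, the singularities can be made dense. Let $U$ be the open unit ball. Let $\mathcal C$ consist of the $C^1$ mappings $\Phi:U\to X$ that satisfy (5) on all of $U$ with some $C<1$, and for which
$$\sup\|\Phi-\mathrm{id}\|+\sup\|D\Phi-I\|<1/2.$$
Let $\overline{\mathcal C}$ be its closure in the $C^1$ norm. Members of $\overline{\mathcal C}$ satisfy $\|D\Phi-I\|\le1/2$ and (5) with $C=1$. So they are ball-convex near every point.

For $\Phi\in\mathcal C$ and $z\in U$, set
$$\Phi_\epsilon=\Phi(z)+F_\epsilon\big(\Phi(\cdot)-\Phi(z)\big).$$
This mapping is $O(\epsilon)$-close to $\Phi$ in the $C^1$ norm. By (13) and the chain rule, it satisfies (5) with constant $C+O(\epsilon)$. Hence $\Phi_\epsilon\in\mathcal C$ for small $\epsilon$. The mappings $\Phi$ and $\Phi_\epsilon$ cannot both be $C^{1,1}$ near $z$, since otherwise $F_\epsilon$ would be $C^{1,1}$ near $0$.

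Thus, for each nonempty open $U'\subseteq U$ and each $m$, the members of $\overline{\mathcal C}$ whose derivative is not $m$-Lipschitz on $U'$ form an open dense set. By Baire's theorem, applied with a countable base of $U$, a residual subset of $\overline{\mathcal C}$ consists of mappings that are $C^{1,1}$ on no open set. Each has the form $f+G$, with $G$ the identity and $f$ Lipschitz with constant $1/2$.

Two isomorphisms, by contrast, are enough to detect the class $C^{1,1}$.

**Corollary 3.1.** *Let $A_1,A_2:X\to Y$ be linear isomorphisms, and let $f$ be defined near $x_0$. Suppose that:*

*(i) $A_1-A_2$ is neither zero nor an isomorphism (for instance, it has rank one);*

*(ii) $\operatorname{lip}f(x_0)<\|A_i^{-1}\|^{-1}$ for $i=1,2$.*

*Then $f+A_1$ and $f+A_2$ are both ball-convex near $x_0$ if and only if $f$ is $C^{1,1}$ near $x_0$.*

*Proof.* Theorem 3.1 applies to $F_i=f+A_i$. If $f$ is $C^{1,1}$, then (5) follows from Taylor's formula, and both mappings are ball-convex.

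Conversely, let both be ball-convex. Then $f$ is $C^1$. The isomorphisms $DF_1(x_0)$ and $DF_2(x_0)$ are not proportional, by (i). So they map some $h_0$ to linearly independent vectors. By continuity, there are $c>0$ and an open convex cone $\Gamma\ni h_0$ such that
$$\|s_1DF_1(x)h-s_2DF_2(x)h\|\ge c|s_1|\,\|h\|$$
for $x$ near $x_0$, $h\in\Gamma$ and all reals $s_1,s_2$.

The remainder $\varrho(x,h)=f(x+h)-f(x)-Df(x)h$ is the same for $f$, $F_1$ and $F_2$. By (5), it lies within $O(\|h\|^2)$ of both lines $\mathbb R\,DF_i(x)h$. Hence $\varrho(x,h)=O(\|h\|^2)$ for small $h\in\Gamma$. For small $h,k\in\Gamma$, it follows that
$$\big(Df(x+h)-Df(x)\big)k=\varrho(x,h+k)-\varrho(x,h)-\varrho(x+h,k)=O(\|h\|^2+\|k\|^2).$$
Every $z\ne0$ is a difference of two vectors of $\Gamma$ of norm $O(\|z\|)$. Decomposing in this way an arbitrary $k$ with $\|k\|=\|h\|$ gives $Df(x+h)-Df(x)=O(\|h\|)$ for $h\in\Gamma$. Decomposing $h$ then gives the same bound for all small $h$. $\square$

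In Theorem 3.1, invertibility cannot be weakened to metric regularity.

**Example 3.2.** For $\lambda>0$, define $F:\mathbb R^3\to\mathbb R^2$ by $F(x)=(x_1+\lambda|x_2|,\ x_3)$. It is a nondifferentiable perturbation of a linear surjection, and the perturbation has Lipschitz constant $\lambda$.

The convex function $u(x_1,x_2)=x_1+\lambda|x_2|$ maps the disc with centre $c$ and radius $\rho$ onto an interval $[m(\rho),M(\rho)]$. Here $m$ is convex and nonincreasing, and $M(\rho)=u(c)+\rho\sqrt{1+\lambda^2}$. So the image of $B((c,c_3),\epsilon)$ is
$$\Big\{(s,c_3+t):\ |t|\le\epsilon,\quad m\big(\sqrt{\epsilon^2-t^2}\big)\le s\le M\big(\sqrt{\epsilon^2-t^2}\big)\Big\}.$$
The lower bound is convex in $t$ and the upper bound is concave. Hence $F$ carries every ball to a convex set.

### 3.2 Multifunctions that force $C^{1,1}$ smoothness

Now let $X=Y=\mathbb R^n$, $n\ge2$, with unit sphere $S$.

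**Theorem 3.2.** *Let $G:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed convex graph, and nonempty compact values near $x_0$. Suppose that:*

*(i) $\sigma(x,p)=\max_{y\in G(x)}\langle p,y\rangle$ is of class $C^2$ for $x$ near $x_0$ and $p\ne0$;*

*(ii) the mapping $N(p)=\nabla_x\sigma(x_0,p)$ has invertible derivative at every $p\in S$;*

*(iii) for some $h_0\in S$, one has $0\in\operatorname{int}\operatorname{conv}\{p\in S:\ \langle N(p),h_0\rangle=0\}$.*

*Then $G$ is upper semicontinuous at $x_0$ and metrically regular at $x_0$ for $G(x_0)$. Moreover, there is $\lambda>0$ such that, for every $f$ with $\operatorname{lip}f(x_0)<\lambda$,*
$$f+G\text{ is ball-convex near }x_0\quad\Longleftrightarrow\quad f\text{ is }C^{1,1}\text{ near }x_0.$$

*Proof.* *Step 1: regularity and the choice of $\lambda$.* Upper semicontinuity follows from the continuity of $\sigma$. Let $\alpha>0$ be a lower bound for the singular values of $DN(p)$, $p\in S$. Since $N$ is positively homogeneous, $N(p)=DN(p)p$, and so $\|N(p)\|\ge\alpha$ on $S$.

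Suppose that some $y\in G(x_0)$ is not interior to the convex set $G(\mathbb R^n)$. Then there is $p\in S$ with $\sigma(x,p)\le\langle p,y\rangle\le\sigma(x_0,p)$ for all $x$ near $x_0$. This forces $N(p)=0$, which is impossible. By Proposition 2.1(a) and (c), $G$ is therefore metrically regular at $x_0$ for $G(x_0)$, with some constant $\kappa$.

By (iii), there are $\theta>0$ and zeros $p_1,\dots,p_m\in S$ of $\langle N(\cdot),h_0\rangle$ such that
$$\max_j\langle p_j,w\rangle\ge2\theta\|w\|\qquad\text{for all }w\in\mathbb R^n.\tag{14}$$
The function $\langle N(\cdot),h_0\rangle$ is positively homogeneous and has nonzero gradient at $p_j$. So the cap $S_j=S\cap B(p_j,\theta)$ contains points $p_j^\pm$ with $\pm\langle N(p_j^\pm),h_0\rangle>0$. Choose $\lambda>0$ such that
$$\kappa\lambda<1,\qquad2\lambda<\alpha,\qquad2\lambda<\pm\langle N(p_j^\pm),h_0\rangle\quad\text{for all }j.$$

Let $\operatorname{lip}f(x_0)<\lambda$ and $F=f+G$. For $p\in S$, the maximum of $\langle p,\cdot\rangle$ over $F(x)$ and its unique maximizer are
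$$u_p(x)=\langle p,f(x)\rangle+\sigma(x,p),\qquad e_p(x)=f(x)+\nabla_p\sigma(x,p).$$
By (i) and the compactness of $S$, there is a neighbourhood of $x_0$ on which, for all $p\in S$,
$$x\mapsto u_p(x)-\langle N(p),x\rangle\quad\text{and}\quad x\mapsto e_p(x)-DN(p)^{\top}x\quad\text{are }2\lambda\text{-Lipschitz}.\tag{15}$$
As $2\lambda<\alpha$, on this neighbourhood $u_p$ has no local maximizer and $e_p$ is injective. By Lemma 2.2, ball-convexity of $F$ near $x_0$ implies the following property:

> **(U)** There is $r>0$ such that every $u_p$, $p\in S$, has exactly one maximizer over each ball contained in $B(x_0,4r)$.

*Step 2: (U) gives a one-sided estimate.* Take $r$ so small that (i) and (15) hold on a neighbourhood of $B(x_0,4r)$. Let $L$ be a common Lipschitz constant of the functions $u_p$ there. The claim is that, for $\|x-x_0\|\le r/2$, $\|h\|\le r/2$ and $p\in S$,
$$u_p(x+h)=u_p(x-h)\quad\Longrightarrow\quad\langle p,\ f(x+h)-2f(x)+f(x-h)\rangle\le C\|h\|^2,\tag{16}$$
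with $C$ independent of $x,h,p$.

Let $c=u_p(x\pm h)$ and $A=\{z\in B(x_0,4r):\ u_p(z)\ge c\}$. Consider $z\in B(x_0,2r)$ at distance $\rho\in(0,r)$ from $A$. Then $B(z,\rho)\subseteq B(x_0,4r)$, and $u_p<c$ in the interior of $B(z,\rho)$. So every point of $A$ nearest to $z$ maximizes $u_p$ over $B(z,\rho)$. By (U), the nearest point is unique.

In particular, $x$ has a unique nearest point $a\in A$, and $\|x-a\|\le\|h\|$. Since $a\in B(x_0,r)$, every point of $\operatorname{int}B(a,r)$ also has a unique nearest point in $A$. Apply Lemma 2.5 with $b=x\pm h$, note that $\|b-a\|\le2\|h\|$, and average the two inequalities. This gives $\|x-a\|\le2\|h\|^2/r$. As $u_p(a)\ge c$,
$$u_p(x+h)-2u_p(x)+u_p(x-h)\le4L\|h\|^2/r.$$
The second differences of $\sigma(\cdot,p)$ are $O(\|h\|^2)$ uniformly in $p\in S$, so (16) follows.

*Step 3: (U) implies that $f$ is $C^{1,1}$.* The open cone
$$\Gamma=\{h:\ \pm\langle N(p_j^\pm),h\rangle>2\lambda\|h\|\ \text{ for all }j\}$$
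contains $h_0$. Take $x,h$ as in Step 2, with $h\in\Gamma$, and set $w=f(x+h)-2f(x)+f(x-h)$. By (14), choose $j$ with $\langle p_j,w\rangle\ge2\theta\|w\|$.

By (15), the continuous function $p\mapsto u_p(x+h)-u_p(x-h)$ is positive at $p_j^+$ and negative at $p_j^-$. So it vanishes at some point $p$ of the connected cap $S_j$. Then (16) gives
$$\theta\|w\|\le\langle p,w\rangle\le C\|h\|^2.$$
Hence, for each $h\in\Gamma$, the distributional derivative $\partial_h^2f$ is a bounded function on $\operatorname{int}B(x_0,r/2)$. The matrices $hh^\top$, $h\in\Gamma$, span the symmetric matrices. So all second derivatives of $f$ are bounded, and $f$ is $C^{1,1}$ on that ball.

*Step 4: $C^{1,1}$ smoothness implies ball-convexity.* This is the argument of [17, Theorem 3.1], with the centre allowed to vary. By Proposition 2.1(b) and (c), $F$ is metrically regular at $x_0$ for $F(x_0)$.

Let $x_1,x_2$ be near $x_0$, let $y_i\in F(x_i)$, and let $\bar x,\bar y$ be the respective midpoints. Since $G$ is convex and $f$ is $C^{1,1}$,
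$$\operatorname{dist}(\bar y,F(\bar x))=O(\|x_1-x_2\|^2).$$
By upper semicontinuity, $\bar y$ is close to $F(x_0)$. So $F^{-1}(\bar y)$ contains a point within $O(\|x_1-x_2\|^2)$ of $\bar x$. By Lemma 2.1(b), $F(B)$ is midpoint convex for all balls $B$ in a small neighbourhood of $x_0$. Being compact, it is convex. $\square$

**Remark 3.2.** $(r_1)$ Hypothesis (iii) cannot be dropped. The multifunction $G(x)=B(x,1)$ satisfies the other hypotheses. For $\Phi$ as in Example 3.1$(e_2)$ and $f=\Phi-\mathrm{id}$, the set $(f+G)(B)=\Phi(B)+B(0,1)$ is convex for all small balls $B$. Such an $f$ can be nowhere $C^{1,1}$ and have arbitrarily small Lipschitz constant.

$(r_2)$ Under (i) and (ii), hypothesis (iii) can fail only if, for some $h\in S$, the function $\langle N(\cdot),h\rangle$ is nonnegative on a hemisphere and nonpositive on the opposite one. This is what happens when the values of $G$ move by translation.

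To see it, let $H$ be the closed set of those $h\in S$ for which this function is nonnegative on some closed hemisphere. If (iii) fails, then for each $h$ the function has no zero on some open hemisphere, so $S=H\cup(-H)$. By connectedness, there is $h\in H\cap(-H)$. The function vanishes on the intersection of the two corresponding hemispheres. By (ii) its zero set has empty interior, so the hemispheres are opposite.

The hypotheses of Theorem 3.2 can be met in every dimension $n\ge2$.

**Example 3.3.** Let $N:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ be smooth and positively homogeneous of degree one. Set $x_0=0$ and
$$G(x)=\{y:\ \langle p,y\rangle\le1+\langle N(p),x\rangle\ \text{ for all }p\in S\}.$$
The graph of $G$ is closed and convex. For small $x$, the Hessian of $p\mapsto\|p\|+\langle N(p),x\rangle$ annihilates $p$ and is positive definite on $p^\perp$. So this function is sublinear and equals $\sigma(x,p)$, which gives (i).

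For $n=2$, identify $\mathbb R^2$ with $\mathbb C$ and take $N(p)=p^2/|p|$. Then $\det DN=2$. For $h_0=1$, the zeros in (iii) are the four points $\pm e^{\pm i\pi/4}$.

For $n\ge3$, let $e_1,\dots,e_n$ be the standard basis and take
$$N(p)=p-\frac{p_1^3}{\|p\|^2}\,e_n,\qquad h_0=e_n.$$
Then $\det DN(p)=1+2p_1^3p_n/\|p\|^4>0$. The cone $\{p_n\|p\|^2=p_1^3\}$ is symmetric about $0$. It contains $e_2,\dots,e_{n-1}$, as well as $e_1+se_n$ and $e_1+e_2+s'e_n$, where $s(1+s^2)=1=s'(2+s'^2)$. Since $s\ne s'$, these vectors span $\mathbb R^n$, and (iii) holds.

## 4 An application to scalarization in set-valued optimization

Consider a set-valued objective $\Phi=q+Q$ on $\mathbb R^n$, $n\ge2$, with values in $\mathbb R^n$. Its Lagrangian is
$$L(x,y^*)=\langle y^*,q(x)\rangle+\inf_{y\in Q(x)}\langle y^*,y\rangle.$$
In [17, Proposition 4.2], the convexity principle is used to show that efficient pairs for $\Phi$ over a small ball $B$ yield solutions of scalar problems
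$$\text{minimize }L(x,y^*)\quad\text{subject to }x\in B.$$

Call $\Phi$ *uniquely scalarizable near $x_0$* if there is a neighbourhood $U$ of $x_0$ such that this problem has exactly one solution for every $y^*\ne0$ and every ball $B\subseteq U$. This property mentions neither convexity nor derivatives, yet it implies both.

**Proposition 4.1.** *(a) Let $Q$ satisfy the hypotheses of Theorem 3.2, and let $\operatorname{lip}q(x_0)<\lambda$, with $\lambda$ chosen as in its proof. Then $\Phi$ is uniquely scalarizable near $x_0$ if and only if $q$ is $C^{1,1}$ near $x_0$.*

*(b) Let $\Phi$ be single-valued, continuous and injective near $x_0$. Then $\Phi$ is uniquely scalarizable near $x_0$ if and only if it satisfies condition (ii) of Theorem 3.1.*

*In both cases, unique scalarizability is equivalent to ball-convexity.*

*Proof.* (a) For $y^*\in S$ one has $L(\cdot,y^*)=-u_{-y^*}$, so unique scalarizability is property (U). The proof of Theorem 3.2 shows that ball-convexity implies (U), that (U) implies $C^{1,1}$ smoothness, and that this implies ball-convexity.

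(b) By invariance of domain, $\Phi$ is a homeomorphism onto an open set. In view of Theorem 3.1, it suffices to prove the equivalence with ball-convexity. If $\Phi$ is ball-convex, solutions exist by compactness, and they are unique by Lemma 2.2 with $e=\Phi$.

Conversely, suppose that $\Phi$ is uniquely scalarizable. Let $B$ be a ball in a small neighbourhood of $x_0$, and set $K=\operatorname{conv}\Phi(B)$. Every boundary point of $K$ minimizes some nonzero linear function over $K$. The minimizers over $K$ form the convex hull of the minimizers over $\Phi(B)$, which reduce to one point. So the boundary of $K$ is contained in $\Phi(B)$.

The complement of an embedded closed ball in $\mathbb R^n$, $n\ge2$, is connected (see [8, Proposition 2B.1]). The complement of $\Phi(B)$ contains $\mathbb R^n\setminus K$ and misses the boundary of $K$, so it misses $K$. Hence $\Phi(B)=K$ is convex. $\square$
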